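# Recovery from Power Outage: A Randomized (1+o(1)) ln ln n-Approximation for Minimum Weighted Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

After a power outage, the failed relays of an undirected network are repaired under a daily budget. The goal is to minimize the weighted sum of the days on which the $n$ customers are reconnected. Guha, Moss, Naor and Schieber gave an $O(\log n\log\log n)$-approximation for this problem, and later work implies a logarithmic factor.

We give a randomized polynomial time algorithm with factor $(1+o(1))\ln\ln n$. We also show that for no fixed $\delta>0$ can the factor $(1-\delta)\ln\ln n$ be achieved, unless NP has randomized quasi-polynomial time algorithms. Our schedule achieves the same asymptotic factor for every fixed $L_p$ norm of the latencies, $1\le p<\infty$. Its order of repairs also serves all budgets at once: for every $t$, a prefix of cost at most $(1+o(1))\,t\ln\ln n$ reconnects a $1-o(1)$ fraction of the largest weight that can be reconnected at cost $t$.

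## 1 Introduction

When a storm disables many parts of a power network, the repairs take days, and their order determines how long each customer waits. One repair may serve many customers, as a set does in a covering problem. However, it is of use only after a whole path to the generator has been restored. Guha, Moss, Naor and Schieber [GMNS99] modeled this situation by a graph with vertex costs. They asked whether their approximation factors could be improved or shown to be optimal. In this paper we answer the question for weighted latency in general networks, including the leading constant, under a standard complexity assumption.

### 1.1 The model and problems

The network is an undirected graph with a generator $s$, relays that have repair costs, and $n$ customers that have weights. A customer is reconnected once all the relays on some path from it to $s$ are repaired.

In the *budgeted problem* we reconnect as much weight as possible at a given total cost. In the *minimum weighted latency problem* a budget $B$ is available each day and all customers must be reconnected. The latency of a customer is the day on which it is reconnected, and we minimize the weighted sum of the latencies.

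### 1.2 Results

**Weighted latency:** We give a randomized algorithm with approximation factor
$$\ln\ln n+O\big((\ln\ln n)^{5/6}\big)$$
(Theorem 8). The factor in Theorem 5 of [GMNS99] is $O(\log n\log\log n)$.

The best bound that we can derive from the literature is logarithmic. The prize-collecting algorithm of Könemann, Sadeghian and Sanità [KSS13], which replaces a flawed algorithm of Moss and Rabani [MR07], gives a logarithmic approximation for the tree with the best ratio of cost to weight. Any $\alpha$-approximation for this ratio gives a $4\alpha$-approximate order of repairs [FLT04, HLM22, HHL22], and cutting the order into days loses another constant factor. With costs on edges rather than vertices, constant factors are known [HLM22, GHK26].

A better subroutine alone would therefore not give the right leading constant. We prove a stronger property of our subroutine: it pays the factor $\ln\ln n$ only on the part of a competing tree that lies outside an arbitrary subtree. We choose this subtree to span the customers already reconnected, which removes the factor 4. We also let it span the expensive relays, which removes the loss in forming days.

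**All norms and all budgets:** The same schedule is a $(1+o(1))\ln\ln n$-approximation for every fixed finite $L_p$ norm of the latencies. Moreover, for every $t$, a prefix of its order of cost at most $(1+o(1))\,t\ln\ln n$ collects a $1-o(1)$ fraction of the optimum of the budgeted problem with budget $t$. This is a bicriteria guarantee, and the order does not depend on $t$.

For a single known budget $t$, an $\Omega(1/\log^2 n)$ fraction is collected at cost $2t$ in [GMNS99], and an $\Omega(\epsilon^2/\log n)$ fraction at cost $(1+\epsilon)t$ in [BHL18]. Simultaneous guarantees were studied earlier for the norms of set cover [GGKT08], and for budgets with edge costs [DGKL24].

**Hardness:** No polynomial time algorithm achieves the factor $(1-\delta)\ln\ln n$ for weighted latency, for fixed $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$ (Theorem 9). The closest earlier result is the $\Omega(\log\log n)$ bound of Kortsarz and Nutov [KN11] for the budgeted problem.

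Several of our tools are borrowed. Spiders are due to Klein and Ravi [KR95]. Joining each terminal to a preceding one through a single shared vertex is an idea of Naor, Panigrahi and Singh [NPS11]. Our sampling probabilities are in the style of [GKR00], and rounding inside the ellipsoid method follows [CFLP00]. Lemma 3 adapts the greedy assignment of prizes of Khuller, Purohit and Sarpatwar [KPS14]. Cutting a tree into pieces and joining one piece to the generator is done in [GMNS99, BHL18].

Section 2 states the problem and the results that we use. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 lists open problems.

## 2 Problem statement

We are given a connected undirected graph $G=(V,E)$, a generator $s$, and rational vertex costs $0\le c(v)\le B$. We scale the costs so that $B=1$. There are at most $n$ customers, where $n\ge3$. They have positive integer weights $w(u)$ with sum $W$. The generator, the customers and the working relays have cost zero.

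**The minimum weighted latency problem:** A *schedule* $S$ assigns vertices to days $1,2,\ldots$, with total cost at most 1 per day. The latency $S(u)$ is the first day by which all the vertices of some path from $s$ to $u$ have been assigned. For $p\ge1$ let
$$\|S\|_p=\Big(\sum_u w(u)S(u)^p\Big)^{1/p}.$$
The goal is to minimize $\|S\|_1$.

**The budgeted problem:** Given $t$, find a tree of maximum weight that contains $s$ and costs at most $t$. We denote this weight by $\mathrm{OPT}(t)$.

We make two assumptions without loss of generality. First, every customer is a leaf, since its weight can be moved to a new leaf. Second, no customer has a zero cost path to $s$. Such customers can be served on day 1 for free, and adding them back preserves all our bounds.

Let $c_{\min}$ be the smallest positive cost. Let $d(u,v)$ be the cost of a cheapest path between $u$ and $v$, excluding its endpoints. The *length* of an edge $uv$ is $c(u)+c(v)$. The length $\operatorname{len}(D)$ of a tree $D$ thus counts the cost of each vertex as many times as its degree. If $D$ contains a vertex of cost zero, then $c(D)\le \operatorname{len}(D)$.

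We use four known results.

**Fact A** (Goemans and Williamson [GW95]). Given nonnegative edge lengths, nonnegative vertex prizes $\pi$ and a root $r$, one can find in polynomial time a tree $F\ni r$ such that
$$\operatorname{len}(F)+2\pi(V-F)\le2\big(\operatorname{len}(D)+\pi(V-D)\big)$$
for every tree $D\ni r$. In particular, if some such $D$ has $\pi(D)>\operatorname{len}(D)$, then $2\pi(F)>\operatorname{len}(F)$.

**Fact B** (Williamson, Goemans, Mihail and Vazirani [WGMV95]). A family of nonempty proper subsets of $V$ is *uncrossable* if, for any two members $U,U'$, it contains both $U\cap U'$ and $U\cup U'$, or both $U-U'$ and $U'-U$. Suppose that the minimal members not crossed by a given edge set can be found in polynomial time. Let $z\ge0$ put total value at least 1 on the edges leaving each member. Then one can find in polynomial time a forest that crosses every member and has length at most $2\sum_e z_e\operatorname{len}(e)$.

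**Fact C** (the ellipsoid method [GLS88]). Suppose that a polynomial time procedure, given a rational point, either accepts it or returns a linear inequality that the point violates. Suppose that the encoding length of these inequalities is polynomially bounded, independently of the point. Then in polynomial time one finds either an accepted point or a set of returned inequalities with no common solution.

**Fact D** (Dinur and Steurer [DS14], strengthening Feige [Fe98]). For every fixed $\delta>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\delta)\ln N$.

## 3 General networks

Throughout this section $1/\epsilon\ge10$ is an integer. Running times are polynomial in the input size and $1/\epsilon$, and the constants in $O(\cdot)$ are absolute.

### 3.1 Finding a good ratio tree

We look for a connected set that contains $s$ and has a small ratio of cost to weight. We compare it with every tree $T\ni s$ and every subtree $D\ni s$ of $T$. The cost of $T-D$ will be multiplied by about $\ln\ln n$, and the length of $D$ only by a function of $\epsilon$.

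The algorithm repeats three steps.

1. Turn a vector $y$, which is a fractional guess of the customers to connect, into target probabilities. Look for a cheap fractional cover of the targets.
2. If such a cover is found, round it to a tree.
3. Otherwise, derive an inequality that separates $y$ from every good tree, and let the ellipsoid method supply the next $y$.

The parameters are
$$H=\lceil\log_2n\rceil,\quad \eta=\frac{\epsilon}{2H},\quad L=\Big\lceil\frac{(1+\eta)\ln(1+1/\eta)}{1-3\epsilon}\Big\rceil,\quad \mu=\frac2{\epsilon^2},\quad K=1+\frac1\epsilon .$$
Note that $L\le(1+O(\epsilon))\ln\ln n+O(\ln(1/\epsilon))$.

#### Choosing levels

A random *level function* gives each customer an independent level $\ell(u)\in\{0,\dots,H\}$, with $\Pr[\ell(u)\ge j]=2^{-j}$ for $0\le j\le H$. Let $\mathcal S$ be a collection of disjoint nonempty sets of customers. The level of a set is the largest level of its members. A set is *leading* if fewer than $K$ sets of $\mathcal S$ have a strictly larger level. Let $g(\mathcal S,\ell)$ be the number of leading sets.

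We draw $n^4$ independent level functions $\ell_1,\ell_2,\ldots$ once, at the start. This is the only use of randomness.

**Lemma 1** *With probability at least $1-2^{-n}$, for every collection $\mathcal S$ the average of $g(\mathcal S,\ell_i)$ over $i$ is at most $3/\epsilon^2$.*

**Proof:** Fix $\mathcal S$. We first show that $\mathbb E[g]\le2K^2+2K+1$. We may assume $|\mathcal S|\ge K$. Let $N_j$ be the number of sets of level at least $j$, and let $j^*$ be the largest $j$ with $N_j\ge K$. Then $g=N_{j^*}$. The case $j^*=H$ contributes at most $n2^{-H}\le1$ to the expectation.

Let $j<H$, and condition on which customers have level at least $j$. Suppose $N_j=k\ge K$. These $k$ sets survive to level $j+1$ independently, each with probability at least $1/2$. Let $\xi$ be the number of fair coin flips needed to get $K$ heads. Given which set is the first to fail, the other $k-1$ sets still survive independently with probability at least $1/2$. Hence, given that some set fails, fewer than $K$ survive with probability at most $\Pr[\xi\ge k]$.

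For fixed $k$, the events $N_j=k>N_{j+1}$ are disjoint for different $j$. Thus $\Pr[g=k,\ j^*<H]\le\Pr[\xi\ge k]$. Since $\xi$ has mean and variance $2K$,
$$\mathbb E[g]\le1+\sum_k k\Pr[\xi\ge k]=1+\mathbb E[\xi(\xi+1)/2]=2K^2+2K+1.$$

As $0\le g\le n$, Hoeffding's inequality shows that the average exceeds its expectation by more than 1 with probability at most $e^{-2n^2}$. There are at most $(n+1)^n$ collections, and $2K^2+2K+2\le3/\epsilon^2$. A union bound completes the proof. □

We call the levels *good* if the conclusion of Lemma 1 holds.

#### The fractional cover

Let $y\ge0$ be a vector on the customers with $\sum_u w(u)y_u=1$, so that $y_u\le1$. Call $u$ *active* if $y_u\ge\epsilon/W$. The *base* of an active customer is the number $b(u)\in\{(1+\epsilon)^{-2j}:j\ge1\}$ for which
$$(1+\epsilon)b(u)\le y_u<(1+\epsilon)^3b(u).$$
Active customers with the same base form a *class*. Given a level function $\ell$, the *target* of $u$ is
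$$q_u=b(u)\big(1+\epsilon\,\ell(u)/H\big).$$
Set $b(s)=q_s=1$, and $q_u=0$ for inactive customers. The definitions give
$$q_u\le y_u\ \text{ for every customer},\qquad \sum_u w(u)q_u\ge\frac{1-\epsilon}{(1+\epsilon)^3},\tag{1}$$
$$b(u)<b(r)\Rightarrow q_r\ge(1+\epsilon)q_u,\qquad q_u<q_r\Rightarrow q_r\ge(1+\eta)q_u.\tag{2}$$
Order the active customers and $s$ by target, breaking ties arbitrarily. The words *higher* and *lower* refer to this order. The generator is the highest.

A *link* has a root $r$, which is an active customer or $s$, a set $Y$ of active *clients* lower than $r$, and a price. There are three kinds.

- A *spider* has a center $v\in V$ and any set $Y$ of clients with $q_u<q_r$. Its price is $L\,(c(v)+d(r,v))+\mu\sum_{u\in Y}d(u,v)$.
- A *tree link* is a tree $D\ni r$. Its clients are the customers in $D$ that belong to the class of $r$ and are lower than $r$. Its price is $\mu\operatorname{len}(D)$.
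- A *jump* is a connected set $X\ni r$. Its clients are the active customers in $X$ with $b(u)<b(r)$. Its price is $\mu\,c(X)$.

A *fractional cover* is a list of links with values $x_i\ge0$ such that, for each active $u$, the links with client $u$ have total value at least $q_u$. Its price is $\sum_i x_i\,\mathrm{price}_i$.

#### Rounding a cover

**Lemma 2** *Given a fractional cover of price less than $\lambda\sum_u w(u)q_u$, one can find in deterministic polynomial time a connected set $X\ni s$ with $c(X)<\lambda\,w(X)$.*

**Proof:** Call an active $u$ a *tree customer* if its tree links have total value at least $\epsilon q_u$. Otherwise, call it a *jump customer* if its jumps have total value at least $\epsilon q_u$. The remaining active customers are *spider customers*. We describe a random experiment, with independent coins, in which each active customer gets at most one *parent*, higher than itself. We arrange that
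$$\sum_r\Pr[\text{the parent of }u\text{ is }r]\cdot q_r=q_u.\tag{3}$$

*Case 1: tree customers.* Fix a class, with base $b$. The *top* of a vertex set is its highest customer from this class, if it has one. Consider the family of vertex sets whose top is a tree customer. It does not contain $V$, because the top of $V$ is a client of no tree link.

The family is uncrossable. Let members $U,U'$ have tops $a,a'$, where $a$ is at least as high as $a'$. If $a'\in U$, then $U\cup U'$ and $U\cap U'$ have tops $a$ and $a'$. Otherwise $a$ is strictly higher than $a'$, so $a\notin U'$. Then $U-U'$ and $U'-U$ have tops $a$ and $a'$. The minimal members not crossed by an edge set are connected components of that edge set, so they are easy to find.

Every tree link serving the top of a member $U$ has its root outside $U$. Hence the tree links of the class, with their values divided by $\epsilon b$, cross every member fractionally. Fact B gives a forest of length at most $\frac2{\epsilon b}\sum_i x_i\operatorname{len}(D_i)$, where the sum is over these links. No component of this forest is in the family. Thus, for a tree customer $u$ of the class, the top $r$ of its component is higher than $u$. We make $r$ the parent of $u$ with probability $q_u/q_r$. This gives (3).

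*Case 2: jump and spider customers.* Let $\nu=\mu$ for jumps and $\nu=L$ for spiders. Sample each jump or spider $i$, with root $r_i$, with probability $p_i=\min\{1,\nu x_i/q_{r_i}\}$.

The *candidates* of a jump customer are its jumps. For a spider customer $u$, put
$$\Delta_u=\frac1{\epsilon q_u}\sum_i x_i\,d(u,v_i),$$
where the sum is over its spiders and $v_i$ is the center. Its candidates are its spiders with $d(u,v_i)\le\Delta_u$. By Markov's inequality they have total value at least $(1-3\epsilon)q_u$.

Let $\zeta=\epsilon$ for a jump customer and $\zeta=\eta$ for a spider customer, and put $a=(1+\zeta)q_u$. By (2) and the choice of $\mu$ and $L$, the candidates of $u$ satisfy
$$q_{r_i}\ge a,\qquad \sum_i\nu x_i\ge a\ln(1+1/\zeta).$$

Number the candidates from the lowest root to the highest. Let $V_i$ be the expected target of the root of the first sampled candidate among $i,i+1,\ldots$, counting zero if none is sampled. Let $E_i=\exp(-\sum_{j\ge i}\nu x_j/a)$. We claim that $V_i\ge a(1-E_i)$, by backward induction. This is clear for the empty list, and also if $p_i=1$. Otherwise $p_iq_{r_i}=\nu x_i$ and $p_i\le\nu x_i/a$, so
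$$V_i\ge\nu x_i+\Big(1-\frac{\nu x_i}a\Big)a(1-E_{i+1})=a-(a-\nu x_i)E_{i+1}\ge a(1-E_i).$$
In particular $V_1\ge a/(1+\zeta)=q_u$. With probability $q_u/V_1$, customer $u$ takes its first sampled candidate, if there is one, and the root of this candidate becomes its parent. This gives (3).

*The tree.* Call $u$ *reached* if its chain of parents ends at $s$. The generator itself is reached. Whether $r$ is reached depends only on the coins of $r$ and of higher customers, and on the links with roots higher than $r$. Whether $r$ is the parent of $u$ depends only on the coin of $u$ and on the links with roots no higher than $r$. These two events are therefore independent. By (3) and downward induction, each $u$ is reached with probability exactly $q_u$. For the same reason, the sampling of a link is independent of whether its root is reached.

Let $X$ consist of $s$ and the following pieces.

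- Each sampled jump whose root is reached. We charge its cost.
- For each sampled spider whose root $r$ is reached, a cheapest path from $r$ to the center $v$. We charge $c(v)+d(r,v)$.
- For each reached spider customer $u$, a cheapest path to the center of the candidate it took. We charge $\Delta_u$.
- Each component of the forest of a class whose top is reached. We charge its length.

By downward induction, $X$ is connected and contains every reached customer. Its cost is at most the total charge.

A jump or spider $i$ is charged with probability $p_iq_{r_i}\le\nu x_i$. The expected charge of a spider customer is $q_u\Delta_u\le\mu\sum_i x_id(u,v_i)$. A component in a class of base $b$ is charged with probability at most $(1+\epsilon)b$, and $2(1+\epsilon)/\epsilon\le\mu$. So the expected total charge is at most the price of the cover.

It follows that $\lambda$ times the reached weight, minus the total charge, has positive expectation. The independence statements above remain true when some coins are fixed. Hence conditional expectations can be computed by the same downward recursion. Fixing the coins one at a time gives an outcome in which the difference is positive. □

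#### Testing a dual solution

The dual of the covering problem has a variable $\alpha_u\ge0$ for each active customer. It requires $\alpha(Y)\le\mathrm{price}$ for each link. We separate these constraints only approximately.

**Lemma 3** *There is a polynomial time test that, given $\alpha\ge0$, either finds a link whose constraint is violated, or accepts. An accepted $\alpha$ satisfies the following.*

*(a) The constraint of every spider holds.*

*(b) $\alpha(Y)\le2\mu\operatorname{len}(D)$ for every tree link $D$ with client set $Y$.*

*(c) Let $r$ be an active customer or $s$, let $D\ni r$ be a tree, and let $Y$ be a set of active customers with bases smaller than $b(r)$. For any vertices $h(u)\in D$,*
$$\alpha(Y)\le48\mu\Big(\operatorname{len}(D)+\sum_{u\in Y}d(u,h(u))\Big).$$

**Proof:** We treat each root $r$ separately. For (a), try each center $v$ with all eligible clients that have $\alpha_u>\mu\,d(u,v)$. For (b), apply Fact A with prizes $\alpha_u/(2\mu)$ on the eligible clients. If (b) fails, the resulting tree is a violated tree link.

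For (c), put $\beta=\alpha/\mu$ and consider only the active customers with bases smaller than $b(r)$. Scan the vertices in order of nonincreasing cost. At $v$, let $Y_v$ be the set of customers that are still unassigned and satisfy $\beta_u\ge32\,d(u,v)$. If $\beta(Y_v)\ge32\,c(v)$, *open* $v$ and assign $Y_v$ to it.

Give each open $v$ the prize $\pi(v)=\beta(Y_v)/4$, and give the other vertices prize zero. Let $F$ be the tree given by Fact A. Form a jump $X$ by adding to $F$ cheapest paths from each open $v\in F$ to the customers of $Y_v$. We show that this jump is violated if (c) fails.

Suppose that $\beta(Y)>48M$, where $M=\operatorname{len}(D)+\sum_{u\in Y}d(u,h(u))$. Call $u\in Y$ *caught* if it is assigned to a vertex of cost at least $c(h(u))$. If $u$ is not caught, then either $\beta_u<32\,d(u,h(u))$, or $u\in Y_{h(u)}$ and $h(u)$ was not opened. These customers have total $\beta$-value at most
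$$32\sum_{u\in Y}d(u,h(u))+32\,c(D)\le32M.$$
Let $V'$ be the set of open vertices to which some caught customer is assigned, and let $\Sigma=\sum_{v\in V'}\beta(Y_v)$. Then $\Sigma>16M$.

For each $v\in V'$ choose a caught $u\in Y_v$. Add to $D$ cheapest paths from $h(u)$ to $u$ and from $u$ to $v$. Since $c(h(u))\le c(v)$, their length is at most
$$2d(u,h(u))+2d(u,v)+2c(v)\le2d(u,h(u))+\beta(Y_v)/8.$$
The chosen customers are distinct. So a spanning tree of the resulting graph has length at most $2M+\Sigma/8<\Sigma/4$ and prize at least $\Sigma/4$. By Fact A, $\operatorname{len}(F)<2\pi(F)$. Therefore
$$c(X)\le\operatorname{len}(F)+\pi(F)/8<4\pi(F).$$
The clients of $X$ have $\beta$-value at least $4\pi(F)$, so $X$ is violated. □

#### Bounding the dual value of a tree

For a tree $T\ni s$ and a subtree $D\ni s$ of $T$, define
$$\Phi(T,D)=\big((1+\epsilon)L+8\mu/\epsilon^2\big)\,c(T-D)+48\mu\operatorname{len}(D).$$

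**Lemma 4** *Suppose that the levels are good, and fix $y$. For each $i$, let $\alpha^i$ be accepted by the test for the targets defined by $y$ and $\ell_i$. Let $\bar\alpha$ be the average of these vectors, extended by zero to the inactive customers. Then $\bar\alpha(T)\le\Phi(T,D)$ for all $T$ and $D$.*

**Proof:** Root $T$ at $s$ and put $C=c(T-D)$. Delete the vertices of $T-D$ whose subtrees contain no active customer.

For a remaining vertex $v\in T-D$ that is not a customer, consider the class of largest base that occurs below $v$. Partition the customers of this class below $v$ according to the child subtrees of $v$. Let $\mathcal S_v$ be the collection of nonempty parts. It does not depend on the level function.

Now fix $i$, and write $\alpha=\alpha^i$ and $g_v=g(\mathcal S_v,\ell_i)$. For an active customer $u\in T-D$, let $Q_u$ be the set of vertices of $T-D$ in whose subtree $u$ is the highest customer. This is a path going up from $u$, and these paths partition the remaining vertices of $T-D$. Let $h(u)$ be the vertex just above $Q_u$. For an active customer $u\in D$, let $Q_u=\emptyset$ and $h(u)=u$. Finally, let $Q_s=D$.

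We say that $u$ *hangs at* $h(u)$, and that it *hangs on* the $r$ for which $h(u)\in Q_r$. This $r$ is higher than $u$, and $d(u,h(u))\le c(Q_u)$. We distinguish two cases.

*Case 1: $b(u)<b(r)$.* Apply Lemma 3(c) to each nonempty $Q_r$ and the customers of this kind that hang on $r$. Since $\operatorname{len}(Q_r)\le2c(Q_r)$ for $r\ne s$, their total $\alpha$-value is at most
$$48\mu\,(\operatorname{len}(D)+3C).\tag{4}$$

*Case 2: $b(u)=b(r)$.* Here $v=h(u)$ lies in $T-D$. One set of $\mathcal S_v$ contains $r$, and this set is leading. The customers of this kind that hang at $v$ are exactly the highest members of the other sets of $\mathcal S_v$. Call such a customer *near* if its set is leading, and *far* otherwise.

The path $Q_r$, together with the paths of the near customers hanging on $r$, forms a tree link. In this tree a vertex $v\ne r$ of $Q_r$ has degree at most $g_v+1$, and all other degrees are at most 2. By Lemma 3(b), the near customers have total $\alpha$-value at most
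$$2\mu\Big(\sum_v g_vc(v)+3C\Big).\tag{5}$$

Suppose that some far customer hangs at $v$. Then at least $K$ sets of $\mathcal S_v$ are leading, so at least $1/\epsilon$ near customers hang at $v$. Each of them has a strictly larger level, and hence a strictly larger target, than every far customer at $v$. Let $r'$ be the near customer at $v$ with the cheapest path $Q_{r'}$. Then $d(r',v)$ is at most $\epsilon$ times the total cost of the paths of the near customers at $v$.

Apply Lemma 3(a) to the spider with center $v$ and root $r'$ whose clients are the far customers at $v$. Summing over $v$, the far customers have total $\alpha$-value at most
$$LC+\epsilon LC+\mu C.\tag{6}$$

Add (4), (5) and (6), and average over $i$. The average of each $g_v$ is at most $3/\epsilon^2$, so
$$\bar\alpha(T)\le\big((1+\epsilon)L+(151+6/\epsilon^2)\mu\big)C+48\mu\operatorname{len}(D)\le\Phi(T,D).\qquad\square$$

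**Theorem 5** *Given the level functions, one can find in deterministic polynomial time a connected set $X\ni s$ with $w(X)>0$. If the levels are good, then for every tree $T\ni s$ with $w(T)>0$ and every subtree $D\ni s$ of $T$,*
$$\frac{c(X)}{w(X)}\le\frac{\Lambda\,c(T-D)+\kappa\operatorname{len}(D)}{w(T)}.$$
*Here $\Lambda\le(1+O(\epsilon))\ln\ln n+O(\epsilon^{-4})$ and $\kappa=96\mu$ depend only on $n$ and $\epsilon$.*

**Proof:** Fix $\rho>0$. We use Fact C twice.

The *inner* application is for a given $y$ and $\ell_i$. On a point $\alpha$, check $\alpha\ge0$ and $\sum_u q_u\alpha_u\ge(1+\epsilon)\rho$, and then run the test of Lemma 3. We obtain either a point $\alpha^i$ that passes all the checks, or an infeasible system of polynomial size. In the second case, linear programming duality gives a fractional cover of price less than $(1+\epsilon)\rho$ that uses only the links of this system. The encoding length of the targets is polynomially bounded independently of $y$, and so is that of $\alpha^i$.

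The *outer* application is as follows. On a point $y$, check $y\ge0$ and $\sum_u w(u)y_u=1$, and run the inner application for every $i$. If a cover is found, accept $y$. By (1) and Lemma 2 we then get a set $X$ with
$$\frac{c(X)}{w(X)}<\frac{(1+\epsilon)^4}{1-\epsilon}\,\rho.$$
Otherwise, return the inequality $\sum_u\bar\alpha_uy_u\le\rho$. The current $y$ violates it, since $y_u\ge q_u$ for every level function.

Suppose that $\rho\ge\Phi(T,D)/w(T)$. Consider the vector that equals $1/w(T)$ on the customers of $T$ and zero elsewhere. By Lemma 4 it satisfies every returned inequality. Hence some point is accepted.

Try $\rho=(1+\epsilon)^kc_{\min}/W$ for $k=0,1,\ldots$ until a point is accepted. Since $\Phi(T,D)\ge c(T)\ge c_{\min}$, the final $\rho$ is at most $(1+\epsilon)\Phi(T,D)/w(T)$. The claimed bound follows, because $(1+\epsilon)^5/(1-\epsilon)$ is $1+O(\epsilon)$ and is at most 2.

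For $D=T$, the proof of Lemma 4 does not need good levels. So the search always stops after polynomially many values of $\rho$. □

### 3.2 The minimum weighted latency problem

Call a vertex *large* if $c(v)>\epsilon$. Let $c^+(v)=2c(v)$ for large vertices and $c^+(v)=c(v)$ for the others. The surcharge will pay for the unused parts of days.

The algorithm maintains a connected repaired set $A$ and a *clock* $\tau$. Initially $A$ consists of the vertices reachable from $s$ at cost zero, and $\tau=c_{\min}$. While some customer is outside $A$, we perform a *step*, as follows.

1. Contract $A$ into $s$. Delete every vertex whose cheapest path from $s$, including the vertex itself, has $c^+$-cost more than $\epsilon^2\tau$. If no customer remains, multiply $\tau$ by $1+\epsilon$ and end the step. Such a step is *idle*.
2. Apply Theorem 5 to the remaining graph with costs $c^+$, obtaining a set $X$.
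3. Extract a connected set $Y\ni s$ of positive weight, with $c^+(Y)\le3\epsilon\tau$ and $c^+(Y)/w(Y)\le(1+\epsilon)\,c^+(X)/w(X)$.
4. Add $Y$ to $A$, and then add all vertices that have become reachable at no further cost. Do this one vertex at a time, keeping $A$ connected. Increase $\tau$ by $c^+(Y)$.

To extract $Y$, root a spanning tree of $X$ at $s$, and measure costs by $c^+$. While the tree costs at least $\epsilon\tau$, take a deepest vertex $v$ whose proper descendants cost at least $\epsilon\tau$. Each child subtree of $v$ costs less than $\epsilon\tau+\epsilon^2\tau$. Remove a group of these subtrees of total cost between $\epsilon\tau$ and $2\epsilon\tau+\epsilon^2\tau$.

The groups and the final remainder partition $X$. So one of these parts has positive weight and a ratio no larger than that of $X$. If it is the remainder, take it as $Y$. If it is a group, add to it a cheapest path from $s$ to its vertex $v$. This path costs at most $\epsilon^2\tau$, which is at most $\epsilon$ times the cost of the group.

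Every step that is not idle connects a customer, and no step is idle once $\tau\ge2|V|/\epsilon^2$. Hence there are polynomially many steps. Each step multiplies the clock by at most $1+3\epsilon$.

The *order* of repairs is the order in which the vertices enter $A$. The schedule follows this order, and starts a new day whenever the next vertex does not fit into the current one.

We now analyze the algorithm, assuming that the levels are good. The *cost* of a step that is not idle is $c^+(Y)>0$. Its *ratio* is its cost divided by the weight that it connects. Put $\Lambda_1=(1+\epsilon)\Lambda$ and $\kappa_1=3(1+\epsilon)\kappa/\epsilon$.

For a tree $T\ni s$ in $G$ and a set $Z$ of its customers, let $T[Z]$ be the smallest subtree that contains $s$ and $Z$.

**Lemma 6** *Let $c(T)\le t$, and consider a step that starts at clock $\tau\ge2t/\epsilon^2$. Let $P$ be the set of customers of $T$ in $A$, and let $Z$ be a nonempty set of other customers of $T$. Then the step is not idle, and its ratio is at most*
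$$\frac{\Lambda_1\big(c(T[P\cup Z])-c(T[P])\big)+\kappa_1t}{w(Z)}.$$

**Proof:** Since $c^+(T)\le2t\le\epsilon^2\tau$, no vertex of $T$ is deleted. So the step is not idle.

Root $T$ at $s$. For each vertex of $T[P]$ outside $A$, choose an edge to one of its children in $T[P]$. The chosen edges form disjoint paths, and they lead from every such vertex to $A$. Mark the vertices of $T[P]$. Then, while $T[P\cup Z]$ has an unmarked large vertex, choose the path from it up to the first marked vertex, and mark this path.

At most $t/\epsilon$ paths are added in this way. Each adds one edge at a previously marked vertex, whose $c^+$-cost is at most 2. Apart from these edges, each vertex meets at most two chosen edges. Thus the chosen edges have total length, with respect to $c^+$, at most
$$2c^+(T)+2t/\epsilon\le3t/\epsilon.$$

After $A$ is contracted, the chosen edges connect all marked vertices to $s$, and their lengths do not increase. Let $D$ be a spanning tree of the graph they form. Extend $D$ to a spanning tree $T'$ of the image of $T[P\cup Z]$. The vertices of $T'-D$ are not large, and they lie in $T[P\cup Z]-T[P]$. Hence
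$$c^+(T'-D)\le c(T[P\cup Z])-c(T[P]).$$
Also $w(T')\ge w(Z)$. Apply Theorem 5 to $T'$ and $D$, and recall that extracting $Y$ loses a factor of at most $1+\epsilon$. □

Let $\theta(u)$ be the clock at the end of the step that connects $u$. Let $R(x)$ be the total weight of the customers with $\theta(u)>x$.

**Lemma 7** *Let $J\ge1$ be an integer, and put*
$$\sigma=(1+\epsilon)^{-J},\qquad\gamma=(1+\epsilon)(\Lambda_1+J\kappa_1),\qquad\Gamma=(1+3\epsilon)^2(1+\epsilon)\gamma.$$
*For every $t\ge c_{\min}$,*
$$R(\Gamma t)\le(1-\sigma)\big(W-\mathrm{OPT}(t)\big)+\sigma R(\epsilon\gamma t).$$

**Proof:** Let $T$ attain $\mathrm{OPT}(t)$, and put $x=\epsilon\gamma t$. Note that $x\ge2t/\epsilon^2>c_{\min}$. If no step starts at clock $x$ or later, then $R(\Gamma t)=0$.

Otherwise, number the steps from the first one that does. Step 1 starts by clock $(1+3\epsilon)x$. At its start, let $R_0\le R(x)$ be the disconnected weight, and let $Z$ be the set of disconnected customers of $T$. Then
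$$w(Z)\ge R_0-(W-\mathrm{OPT}(t)).\tag{7}$$

Let $m\ge0$ be the smallest number such that steps $1,\dots,m$ either connect all of $Z$ or cost at least $\gamma t$ in total. By Lemma 6 none of them is idle. They end by clock $(1+3\epsilon)((1+3\epsilon)x+\gamma t)\le\Gamma t$. If they connect all of $Z$, then $R(\Gamma t)$ is at most both $W-\mathrm{OPT}(t)$ and $R(x)$, and we are done. So assume that they cost at least $\gamma t$.

Let step $i$ connect weight $W_i$ at ratio $\rho_i$. Put $\bar\rho_i=\max_{j\le i}\rho_j$ and $\rho^*=\bar\rho_m$. Give $u\in Z$ the label $a(u)=\bar\rho_i$ if it is connected in step $i\le m$, and $a(u)=\rho^*$ otherwise.

Divide $(\sigma\rho^*,\rho^*]$ into $J$ half-open intervals, each with endpoints in ratio $1+\epsilon$. Consider an interval $I$ for which the set $Z_I$ of customers with labels in $I$ is nonempty. Let $i$ be the first step with $\bar\rho_i\in I$. Then $\rho_i=\bar\rho_i$. Let $P_I$ be the set of customers of $T$ connected before step $i$. It consists of those outside $Z$ and those with labels below $I$. By Lemma 6,
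$$\sum_{u\in Z_I}w(u)a(u)\le(1+\epsilon)\rho_i\,w(Z_I)\le(1+\epsilon)\Big(\Lambda_1\big(c(T[P_I\cup Z_I])-c(T[P_I])\big)+\kappa_1t\Big).$$
If $I'$ lies above $I$, then $P_I\cup Z_I\subseteq P_{I'}$. So the cost differences sum to at most $c(T)\le t$. Including the labels that are at most $\sigma\rho^*$, we get
$$\sum_{u\in Z}w(u)a(u)\le\gamma t+\sigma\rho^*w(Z).$$

On the other hand, $\sum_{i\le m}W_i\bar\rho_i\ge\gamma t$, and hence
$$\sum_{u\in Z}w(u)(\rho^*-a(u))\le\sum_{i\le m}W_i(\rho^*-\bar\rho_i)\le\rho^*\sum_{i\le m}W_i-\gamma t.$$
Adding the last two inequalities gives $\sum_{i\le m}W_i\ge(1-\sigma)w(Z)$. Therefore $R(\Gamma t)\le R_0-(1-\sigma)w(Z)$, and the lemma follows from (7). □

**Theorem 8** *Let $n\ge3$, and let $1/\epsilon\ge10$ be an integer. The algorithm runs in time polynomial in the input size and $1/\epsilon$. With probability at least $1-2^{-n}$, its schedule $S$ has both of the following properties.*

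*(a) For every $1\le p<\infty$ and every schedule $S^*$,*
$$\|S\|_p\le\big((1+O(\epsilon))\ln\ln n+O(p/\epsilon^5)\big)\,\|S^*\|_p.$$

*(b) For every $t>0$ and every $0<\delta\le1/2$, some prefix of the order reconnects weight at least $(1-\delta)\,\mathrm{OPT}(t)$ and costs at most*
$$\big((1+O(\epsilon))\ln\ln n+O(\epsilon^{-4}\ln(1/\delta))\big)\,t.$$

**Proof:** By Lemma 1 we may assume that the levels are good. In Lemma 7 we have $\Gamma\le2\gamma$ and
$$\Gamma\le(1+O(\epsilon))\ln\ln n+O(\epsilon^{-4}+J\epsilon^{-3}).$$
The algorithm does not depend on $J$, so we may choose $J$ separately for each claim.

For (b) we may assume $t\ge c_{\min}$, since otherwise $\mathrm{OPT}(t)=0$. Choose $J=O(\epsilon^{-1}\ln(1/\delta))$ so that $\sigma\le\delta$. Since $R\le W$, Lemma 7 gives $W-R(\Gamma t)\ge(1-\delta)\mathrm{OPT}(t)$. The steps that end by clock $\Gamma t$ cost at most $\Gamma t$ in total.

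For (a), choose $J=O(p/\epsilon^2)$ so that $\sigma\le\epsilon(\epsilon/2)^p$. Let $R^*(t)$ be the weight of the customers with $S^*(u)>t$. For $t\ge1$, the repairs of $S^*$ up to day $t$ cost at most $t$, so $R^*(t)\ge W-\mathrm{OPT}(t)$. For $t<1$ we have $R^*(t)=W$. Since $c_{\min}\le1$, it follows that for all $t>0$,
$$R(\Gamma t)\le R^*(t)+\sigma R(\epsilon\gamma t).$$
Put $M=\sum_u w(u)\theta(u)^p$. Multiplying by $pt^{p-1}$ and integrating over $t>0$ gives
$$\frac M{\Gamma^p}\le\|S^*\|_p^p+\frac{\sigma M}{(\epsilon\gamma)^p}\le\|S^*\|_p^p+\frac{\epsilon M}{\Gamma^p}.$$
Thus $M^{1/p}\le\Gamma\|S^*\|_p/(1-\epsilon)$.

It remains to pass from the clock to days. Suppose that a day ends because a vertex $v$ does not fit. If $v$ is not large, the repairs of that day cost more than $1-\epsilon$. If $v$ is large, their cost plus the surcharge $c^+(v)-c(v)$ exceeds 1. Each vertex ends at most one day. So if $u$ is placed on day $j$, the prefix of the order that ends at $u$ has $c^+$-cost at least $(j-1)(1-\epsilon)$. This shows that $S(u)\le1+\theta(u)/(1-\epsilon)$.

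By Minkowski's inequality and $W^{1/p}\le\|S^*\|_p$,
$$\|S\|_p\le\Big(1+\frac{\Gamma}{(1-\epsilon)^2}\Big)\|S^*\|_p.\qquad\square$$

Setting $1/\epsilon=10+\lceil(\ln\ln n)^{1/6}\rceil$ gives the factor $\ln\ln n+O(p(\ln\ln n)^{5/6})$ in (a). The case $p=1$ is the minimum weighted latency problem. With the same $\epsilon$ and $\delta=\epsilon$, part (b) gives the statement on budgets in Section 1.2.

## 4 Hardness of approximation

We reduce from set cover. Nesting covering instances along a tree, with geometrically decreasing costs, is a known device (see [HK03, KN11]). So is building a cover from repeated partial covers [Fe98]. We need an analysis that preserves the leading constant for latency.

**Theorem 9** *Fix $0<\delta<1$. Suppose that a polynomial time algorithm approximates minimum weighted latency within $(1-\delta)\ln\ln n$, with probability at least $2/3$, on all unit weight instances whose number $n$ of customers is sufficiently large. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. If the algorithm is deterministic, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

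**Proof:** Let $\epsilon>0$ be a constant that is sufficiently small in terms of $\delta$. Take a set cover instance with $N$ elements, where $N$ is large, and let $k$ be its optimum. Put
$$h=\lceil(\ln N)^{1/\epsilon}\rceil,\qquad\phi=\frac1{\epsilon^2h}.$$
We work in rounds. Each round covers all but a $\phi$ fraction of the elements that are still uncovered.

*The network.* Replace each uncovered element by the same number of copies, so that their total number $M$ satisfies $N\le M\le2N$. Create a zero cost *junction* for each string of at most $h$ of these elements. The empty string is the generator, and the $n=M^h$ strings of length $h$ are the customers.

For each string $z$ of length $i<h$ and each set $U$, create a relay $(z,U)$ of cost $M^{-i}$. It is adjacent to $z$ and to the junctions $ze$ with $e\in U$. The daily budget is 1.

*A good schedule.* Use an optimal cover at every junction. Spend $k$ days at the generator, and then finish the $M$ subtrees one at a time. Each subtree costs $(h-1)k/M$, and its relays cost at most $1/M$ each. So the $j$-th subtree is finished by day $k+1+j(h-1)k/(M-1)$. For large $N$, the total latency is at most
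$$(1/2+\epsilon)\,hkn.\tag{8}$$

*An arbitrary schedule.* On a given day, the *family* of a junction $z$ of length less than $h$ consists of the sets $U$ for which $(z,U)$ has been repaired. Call $z$ *full* if its family covers at least $(1-\phi)M$ elements. Let $k'$ be the smallest size of the family of a full junction, over all junctions and days. It is well defined, since all these junctions are full at the end. Such a family can be read off the schedule.

Fix a day $t$. A junction $ze$ can be connected only if $z$ is connected and its family covers $e$. Let $a(u)$ be the number of proper prefixes of a customer $u$ that are not full. A junction that is not full has fewer than $(1-\phi)M$ connected children. By induction on the height,
$$\sum_{u\text{ connected}}(1-\phi)^{-a(u)}\le M^h.$$
So at most $ne^{-\phi\epsilon h}=ne^{-1/\epsilon}\le\epsilon n$ connected customers have $a(u)\ge\epsilon h$.

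Spread the cost of each repaired relay $(z,U)$ evenly over the customers that extend $z$. Each of them receives $1/n$. A customer with $a(u)<\epsilon h$ receives at least $(1-\epsilon)hk'/n$ in total. Therefore, if $j$ customers are connected by day $t$, then
$$t\ge(j/n-\epsilon)(1-\epsilon)hk'.$$
Summing over $j=1,\dots,n$, the total latency is at least
$$(1/2-\epsilon)(1-\epsilon)\,hk'n.\tag{9}$$

*The cover.* Run the assumed algorithm on the network. For large $N$,
$$\ln\ln n=\ln h+\ln\ln M\le(1+2\epsilon)\ln h,\qquad\ln(1/\phi)\ge(1-\epsilon)\ln h.$$
Comparing (8) and (9), and using that $\epsilon$ is small, we obtain $k'\le(1-\delta/2)\,k\ln(1/\phi)$. We add the corresponding $k'$ sets to the cover.

After at most $1+\ln N/\ln(1/\phi)$ rounds, no element is left. The number of sets used is at most
$$(1-\delta/2)\,k\,\big(\ln N+\ln(1/\phi)\big)\le(1-\delta/3)\,k\ln N.$$
Each network has quasi-polynomial size. If the algorithm is randomized, we run it $N$ times in each round and keep the best schedule. The theorem follows from Fact D. □

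## 5 Remarks and open problems

Our algorithm is randomized only in the choice of the level functions, and this choice depends only on $n$. An explicit polynomial size family satisfying Lemma 1 would make the algorithm deterministic.

Under the stated complexity assumption, Theorems 8 and 9 determine the leading term of the best approximation factor. They leave the second order term open. The algorithm uses the ellipsoid method twice, and it would be useful to have a combinatorial algorithm with the same guarantee. Finally, the lower bound uses deep networks with cycles, so it does not apply to the tree and bipartite networks of [GMNS99].

## References

[BHL18] M. Bateni, M. Hajiaghayi and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. *SIAM J. Comput.*, 2018.

[CFLP00] R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

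[DGKL24] Y. Disser, S. Griesbach, M. Klimm and A. Lutz. Bicriterial approximation for the incremental prize-collecting Steiner-tree problem. arXiv:2407.04447, 2024.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[Fe98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[FLT04] U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[GGKT08] D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*, 2008.

[GHK26] S. Griesbach, F. Hommelsheim and M. Klimm. Approximation algorithms for discounted graph search with norm objectives. arXiv:2607.11301, 2026.

[GKR00] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

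[GMNS99] S. Guha, A. Moss, J. Naor and B. Schieber. Efficient recovery from power outage. *STOC*, 1999.

[GW95] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

[HHL22] F. Happach, L. Hellerstein and T. Lidbetter. A general framework for approximating min sum ordering problems. *INFORMS J. Comput.*, 2022.

[HK03] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[HLM22] B. Hermans, R. Leus and J. Matuschke. Exact and approximation algorithms for the expanding search problem. *INFORMS J. Comput.*, 2022.

[KN11] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.*, 2011.

[KPS14] S. Khuller, M. Purohit and K. Sarpatwar. Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. *SODA*, 2014.

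[KR95] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 1995.

[KSS13] J. Könemann, S. Sadeghian and L. Sanità. An LMP O(log n)-approximation algorithm for node weighted prize collecting Steiner tree. *FOCS*, 2013.

[MR07] A. Moss and Y. Rabani. Approximation algorithms for constrained node weighted Steiner tree problems. *SIAM J. Comput.*, 2007.

[NPS11] J. Naor, D. Panigrahi and M. Singh. Online node-weighted Steiner tree and related problems. *FOCS*, 2011.

[WGMV95] D. Williamson, M. Goemans, M. Mihail and V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 1995.
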